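\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumerate}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FG}{\mathcal{F}^{\Gamma}}
\newcommand{\Prod}{\mathit{Prod}}

\title{\bf Characterising and measuring the loss of productivity in an organisational structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper studies the productivity of an organisation given by a circuit-free digraph and a superadditive game, that is, the expected total worth of the trees of a random maximal spanning forest. Flores, Molina and Tejada showed that productivity is maximal if the digraph has a single source. We treat any number of sources by dividing the agents, in linear time, into departments. For a class of games that we call regular, which includes all convex and all exact games, productivity is maximal if and only if the worths of the departments add up to the worth of the grand coalition. No other superadditive game satisfies this equivalence on every structure. For games with a finite synergy ratio, a parameter equal to one for convex and exact games, we bound the loss of productivity from both sides. Given a bound on that ratio, a randomised algorithm estimates the loss within relative error $\varepsilon$ in time polynomial in the bound, the size of the instance and $1/\varepsilon$. In contrast, exact computation is \#P-hard for convex games, and recognising maximum productivity is coNP-complete for a simple family of totally balanced games.

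\smallskip
\noindent{\bf Keywords:} TU game, Average Forest measure, productivity, dominator, importance sampling

\smallskip
\noindent{\bf JEL Classification Number:} C71

\noindent{\bf Mathematics Subject Classification:} 91A12, 91A43, 68W20
\end{abstract}

\section{Introduction and Motivation}

An organisation with several top managers has to divide its members among them. If some members can report to more than one superior, the division varies from one project to the next, and people who work well together may end up in different teams. It is natural to ask when this costs nothing and, if there is a cost, how large it is.

Flores, Molina and Tejada (2025) give a model in which both questions are precise. The possible reporting relationships form a circuit-free digraph $\Gamma$ on a set $N$ of agents, and a superadditive game $v$ gives the worth of each team. Every agent who has a possible superior picks one at random. The expected total worth of the resulting trees is the \emph{productivity} $\Prod(N,v,\Gamma)$. It is the sum of the coordinates of their Average Forest (AF) measure, and it is at most $v(N)$. Their Theorem~1 states that $\Prod(N,v,\Gamma)=v(N)$ if $\Gamma$ is quasi-strongly connected, that is, if it has one source. It also asserts the converse under a non-additivity assumption on $v$. As we shall see, non-additivity in its usual sense does not suffice for the converse. Moreover, the theorem gives no information on the size of the \emph{loss} $L=v(N)-\Prod(N,v,\Gamma)$.

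In this work we address both points. We group into a \emph{department} the agents who belong to the same tree in every forest, and we compare $L$ with
\[
\Delta=v(N)-\sum_{D\text{ department}}v(D).
\]
The departments are found in one pass through the digraph, so $\Delta$ is easy to compute, whereas $L$ may be an average of exponentially many terms. A structure with one source has one department. Our results are the following.
\begin{itemize}
\item The equivalence $L=0\Leftrightarrow\Delta=0$ holds on every structure if and only if the superadditive game $v$ is \emph{regular} (Theorem~\ref{th:main}). Convex, exact and strictly superadditive games are regular. We also identify the games for which a single source is necessary for maximum productivity of a connected structure (Corollary~\ref{cor:converse}).
\item If $v$ has a finite \emph{synergy ratio}, then $\Delta/\kappa\le L\le\Delta$ for an explicit number $\kappa$ (Theorem~\ref{th:bounds}). The ratio is one for convex and exact games. Among convex games the upper bound is attained and the lower bound is asymptotically attained.
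\item For totally balanced games, on any structure with several sources, a deterministic test for $L=0$ must in the worst case inspect the worth of every possible tree. The question is coNP-complete even for minima of two additive games (Theorem~\ref{th:limits}).
\item Given a bound $\gamma$ on the synergy ratio, $O(\gamma^2|N|/\varepsilon^2)$ suitably sampled forests determine $L$ within relative error $\varepsilon$ with probability at least $3/4$, however small $L$ is (Theorem~\ref{th:alg}). This gives a fully polynomial randomised approximation scheme for all convex and all exact games, although exact computation is \#P-hard.
\end{itemize}

The AF measure descends from the hierarchical outcomes of Demange (2004) and the average tree solution of Herings, van der Laan and Talman (2008). To our knowledge, the theorem of Flores et al.\ (2025) is the only earlier result on when it is efficient. Several of our tools come from other areas. Departments are the top-level branches of a dominator tree (Lengauer and Tarjan, 1979), and our rule for finding them is a case of the usual construction of that tree in a circuit-free digraph (see Ramalingam and Reps, 1994). Domination in this sense also appears in games with a permission structure (van den Brink, 1997). Partitions that lose no worth underlie the decomposition of convex games in Shapley (1971). The closure properties in Proposition~\ref{pr:classes}$(iv)$ are those of a Dynkin system, and for exact games they are known in the theory of imprecise probability (Derr and Williamson, 2023). Finally, we resample one coordinate as in Efron and Stein (1981), and we use the coverage method of Karp, Luby and Madras (1989). The step that makes this method work here is to show that one random forest yields an upper bound for the losses of all the others, and that this bound is not much too large on average.

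Section~2 fixes the notation. Section~3 introduces departments and characterises maximum productivity, and Section~4 bounds the loss. Section~5 shows what happens without regularity. Section~6 deals with computation, and Section~7 concludes.

\section{Preliminaries}

\subsection{Transferable utility games}

Let $N=\{1,\dots,n\}$, $n\ge2$. A \emph{game} is a function $v\colon2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The \emph{synergy} of two disjoint coalitions and the \emph{gap} of a coalition are
\[
\sigma(S,T)=v(S\cup T)-v(S)-v(T),\qquad g(S)=\sigma(S,N\setminus S).
\]
Throughout the paper $v$ is \emph{superadditive}, that is, $\sigma\ge0$. A coalition with $g(S)=0$ is a \emph{separator}. Note that $g(S)=g(N\setminus S)$.

For $x\in\mathbb{R}^N$ write $x(S)=\sum_{i\in S}x_i$. The \emph{core} consists of the vectors with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$. A game is
\begin{itemize}
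\item \emph{convex} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$;
\item \emph{exact} if for every $S$ some core vector has $x(S)=v(S)$;
\item \emph{totally balanced} if its restriction to every non-empty coalition has a non-empty core.
\end{itemize}
Each class is contained in the next (Shapley, 1971; Schmeidler, 1972), and all consist of superadditive games. For $T\neq\emptyset$, the \emph{unanimity game} $u_T$ takes the value $1$ on the supersets of $T$ and $0$ elsewhere. It is convex.

The \emph{loss} of a partition $\mathcal P$ of $N$, in which we allow empty parts, is $\ell(\mathcal P)=v(N)-\sum_{K\in\mathcal P}v(K)$. By superadditivity,
\begin{equation}\label{eq:refine}
0\le\ell(\mathcal P)\le\ell(\mathcal Q)\ \text{ if $\mathcal Q$ refines $\mathcal P$},
\qquad g(K)\le\ell(\mathcal P)\ \text{ if $K\in\mathcal P$}.
\end{equation}
For a partition into three parts, the definitions give
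\begin{equation}\label{eq:three}
\ell(\{S,T,U\})=g(S)+\sigma(T,U).
\end{equation}

\subsection{Graphs}

An \emph{organisational structure} is a digraph $\Gamma=(N,A)$ without circuits (directed cycles), and $(N,v,\Gamma)$ is an \emph{organisational situation}. We write $\widehat P(j)$ for the set of immediate predecessors of $j$, and call $j$ a \emph{source} if this set is empty. Paths are directed, do not repeat nodes, and may consist of one node. Connectedness refers to the underlying undirected graph. Given $\Gamma$, we number the agents so that the sources are $1,\dots,k$ and $i<j$ for every arc $(i,j)$. The structure is \emph{quasi-strongly connected} if some node reaches all the others, which is equivalent to $k=1$.

A \emph{spanning forest} is a partial digraph of $\Gamma$ whose components are arborescences. Since $\Gamma$ has no circuits, this only requires that at most one chosen arc enter each node. Hence a maximal spanning forest $F$ is a choice of one \emph{superior} $\pi_F(j)\in\widehat P(j)$ for every $j>k$. Let $\FG$ be the set of these forests. We denote by $N/F$ the partition of $N$ into the node sets of the components of $F$, which we call its \emph{trees}, and we put $\ell(F)=\ell(N/F)$. Let $\rho_F(j)$ be the source in the tree of $j$, and let $T_j(F)$ consist of $j$ and all its successors in $F$. The numbering has the following consequence:
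\begin{equation}\label{eq:indep}
\begin{gathered}
\rho_F(j)\text{ depends only on the choices of the agents }i\le j,\\
T_j(F)\text{ depends only on the choices of the agents }i>j.
\end{gathered}
\end{equation}

Each $j>k$ chooses $i\in\widehat P(j)$ with a probability $p_j(i)>0$, independently of the others. Thus $F$ has probability $\mu(F)=\prod_{j>k}p_j(\pi_F(j))$. The \emph{productivity} and the \emph{loss} of the situation are
\[
\Prod(N,v,\Gamma)=\sum_{F\in\FG}\mu(F)\sum_{K\in N/F}v(K),
\qquad L=v(N)-\Prod(N,v,\Gamma)=\E\,\ell(F).
\]
The model of Flores et al.\ (2025) is the \emph{uniform} case $p_j(i)=1/|\widehat P(j)|$, which we use in all examples. The situation is \emph{efficient} if $L=0$. Equivalently, $\ell(F)=0$ for all $F\in\FG$. By \eqref{eq:refine}, every tree of every forest is then a separator.

\section{Characterising maximum productivity of an organisational situation}

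We begin by showing that several sources are compatible with efficiency.

\begin{example}\label{ex:first}
Let $\Gamma$ have the arcs $(1,3)$, $(2,3)$ and $(3,4)$. It is connected and has two sources. Its forests induce the partitions $\{\{1,3,4\},\{2\}\}$ and $\{\{1\},\{2,3,4\}\}$. The game $u_{\{3,4\}}$ is convex and not additive, but the situation is efficient, because $3$ and $4$ are never separated.

Now let $v(S)=|S|$ if $S$ contains a source, and $v(S)=0$ otherwise. This game is not even a sum of games on two disjoint non-empty sets of agents, since each source has positive synergy with each of $3$ and $4$. Again the situation is efficient, this time because the two sources are perfect substitutes.
\end{example}

The proof of the converse in Theorem~1 of Flores et al.\ (2025) uses that a forest with two trees has positive loss, and this fails for both games. We shall see that, for a large class of games, the reason found for the first game is the only possible reason for efficiency.

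\subsection{Departments and regular games: definitions and properties}

\begin{definition}
Visit the agents in increasing order. A source opens a new \emph{department}. A non-source whose immediate predecessors all belong to one department joins that department. Any other agent opens a new department and is called \emph{contested}. We denote by $H$ the set of contested agents, by $m$ its size, by $D_h$ the department opened by $h$, and by $\mathcal D$ the partition into the $k+m$ departments. We put $\Delta=\ell(\mathcal D)$.
\end{definition}

The construction takes $O(n+|A|)$ steps. In Example~\ref{ex:first} it gives $H=\{3\}$ and $\mathcal D=\{\{1\},\{2\},\{3,4\}\}$. The next proposition shows that two agents share a department exactly when they share a tree in every forest. In particular, $\mathcal D$ does not depend on the numbering.

\begin{proposition}\label{pr:dept}
Let $\Gamma$ be an organisational structure.
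\begin{enumerate}[$(i)$]
\item If the arcs entering $H$ are deleted from any $F\in\FG$, the resulting components are the departments.
\item Two agents of different departments lie in different trees of some $F\in\FG$.
\item For every $h\in H$ there are $F,F'\in\FG$ and $K\in N/F$ such that $D_h\subseteq K$ and $K\setminus D_h\in N/F'$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ Every remaining arc joins two agents of one department, so every component lies in a department. The roots of the components are the sources and the contested agents, and each department contains exactly one of them.

$(ii)$ Let $i<j$ lie in different departments. We prove by induction on $j$ that there are two disjoint paths from sources to $i$ and to $j$. Any forest containing these paths separates $i$ from $j$. If $j$ is a source, so is $i$, and the paths are trivial. Otherwise $j$ has an immediate predecessor $u$ outside the department of $i$: either all its immediate predecessors lie in its own department, or they lie in at least two departments. By induction there are disjoint paths to $i$ and to $u$. All their nodes are smaller than $j$, so we may append the arc $(u,j)$.

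$(iii)$ Take $i,i'\in\widehat P(h)$ in different departments and, by $(ii)$, a forest that separates them. By \eqref{eq:indep}, they remain separated whatever the agents $j\ge h$ choose. Let every contested $j>h$ choose a superior outside $D_h$, which is possible because $\widehat P(j)$ meets two departments. Every arc of $\Gamma$ leaving $D_h$ enters such an agent, so no arc of the forest now leaves $D_h$. Together with $(i)$, this gives $T_h=D_h$. Let $h$ choose $i$ in $F$ and $i'$ in $F'$, and let $K$ be the tree of $i$ in $F$. The tree of $i$ in $F'$ is then $K\setminus D_h$.
\end{proof}

We now turn to the game.

\begin{definition}
A superadditive game $v$ is \emph{regular} if any two disjoint separators $S,T$ satisfy
\[
v(S)+v(T)+v\bigl(N\setminus(S\cup T)\bigr)=v(N).
\]
Its \emph{synergy ratio} $\gamma(v)$ is the least $\gamma\ge1$ such that
\begin{equation}\label{eq:ratio}
\sigma(S,T)\le\gamma\,g(S)\qquad\text{for all disjoint }S,T\subseteq N,
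\end{equation}
with $\gamma(v)=\infty$ if there is no such number.
\end{definition}

In a regular game, two groups that can each be detached at no cost can also be detached simultaneously at no cost. The synergy ratio measures by how much a group's synergy with a part of the remaining agents can exceed its synergy with all of them.

\begin{proposition}\label{pr:classes}
Let $v$ be superadditive.
\begin{enumerate}[$(i)$]
\item If $v$ is exact, and in particular if it is convex, then $\gamma(v)=1$.
\item If the only separators are $\emptyset$ and $N$, and in particular if $v$ is strictly superadditive, then $\gamma(v)<\infty$.
\item If $\gamma(v)<\infty$, then $v$ is regular.
\item Let $v$ be regular. A disjoint union of separators is a separator, and its worth is the sum of their worths. If $S\subseteq Q$ are separators, so is $Q\setminus S$.
\end{enumerate}
\end{proposition}

\begin{proof}
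$(i)$ Given disjoint $S,T$, take a core vector with $x(T)=v(T)$. Then
\[
v(S\cup T)-v(T)\le x(S)=v(N)-x(N\setminus S)\le v(N)-v(N\setminus S).
\]
Subtracting $v(S)$ gives $\sigma(S,T)\le g(S)$.

$(ii)$ Both sides of \eqref{eq:ratio} vanish for $S\in\{\emptyset,N\}$, and $g(S)>0$ in the finitely many other cases.

For $(iii)$ and $(iv)$, let $S,T$ be disjoint separators and $U=N\setminus(S\cup T)$. If $\gamma(v)<\infty$, then \eqref{eq:three} gives $\ell(\{S,T,U\})\le g(S)+\gamma(v)g(T)=0$, which proves $(iii)$. If $v$ is regular, then $0=\ell(\{S,T,U\})=g(U)+\sigma(S,T)$. Both terms are non-negative, so $S\cup T$ is a separator of worth $v(S)+v(T)$. Induction extends this to any number of disjoint separators. Finally, $Q\setminus S$ is the complement of the disjoint union of the separators $S$ and $N\setminus Q$.
\end{proof}

\begin{remark}
The condition $\gamma(v)=1$ says that the dual game $S\mapsto v(N)-v(N\setminus S)$ is subadditive. Non-negative superadditive games with this property and $v(N)=1$ are known as lower probabilities, and some of them have an empty core (Papamarcou and Fine, 1986). So even the class $\gamma(v)=1$ is larger than that of exact games.
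\end{remark}

\subsection{The efficiency criterion}

We can now state the characterisation.

\begin{theorem}\label{th:main}
Let $v$ be a superadditive game on $N$. Every organisational structure $\Gamma$ satisfies $0\le L\le\Delta$. Moreover, the following are equivalent:
\begin{enumerate}[$(i)$]
\item $v$ is regular.
\item For every organisational structure $\Gamma$ on $N$,
\begin{equation}\label{eq:criterion}
\Prod(N,v,\Gamma)=v(N)\quad\Longleftrightarrow\quad\sum_{D\in\mathcal D}v(D)=v(N).
\end{equation}
\item The equivalence \eqref{eq:criterion} holds for every connected organisational structure on $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:dept}$(i)$, $\mathcal D$ refines $N/F$ for every $F$. Hence $0\le\ell(F)\le\Delta$, and so $0\le L\le\Delta$.

$(i)\Rightarrow(ii)$. We must show that $L=0$ implies $\Delta=0$. If $L=0$, every tree of every forest is a separator. By Propositions~\ref{pr:dept}$(iii)$ and~\ref{pr:classes}$(iv)$, so is $D_h$ for every $h\in H$. Fix $F\in\FG$ and $K\in N/F$. The tree $K$ is the disjoint union of the department of its source and some departments $D_h$ with $h\in H$. By Proposition~\ref{pr:classes}$(iv)$, the department of the source is a separator too, and
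\[
v(K)=\sum_{D\in\mathcal D,\ D\subseteq K}v(D).
\]
Summing over $K\in N/F$ gives $\Delta=\ell(F)=0$.

$(ii)\Rightarrow(iii)$ is clear.

$(iii)\Rightarrow(i)$. Let $S,T$ be disjoint separators and $U=N\setminus(S\cup T)$. If one of the three sets is empty, then $\ell(\{S,T,U\})$ equals $g(S)$ or $g(T)$, and so it vanishes. Otherwise pick $a\in S$, $b\in T$ and $c\in U$. Draw an arc from each of them to every other member of its own set, and add $(a,c)$ and $(b,c)$. This structure is connected and its departments are $S,T,U$. Its two forests induce the partitions $\{S\cup U,T\}$ and $\{S,T\cup U\}$, with losses $g(T)=0$ and $g(S)=0$. It is therefore efficient, and \eqref{eq:criterion} gives $\ell(\{S,T,U\})=0$.
\end{proof}

If $k=1$, then $\mathcal D=\{N\}$, and we recover the sufficient condition of Flores et al.\ (2025). The exact scope of their converse is as follows.

\begin{corollary}\label{cor:converse}
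Let $v$ be superadditive. Every connected structure that is efficient for $v$ is quasi-strongly connected if and only if $v$ has no two disjoint non-empty separators whose union differs from $N$.
\end{corollary}

\begin{proof}
Given two such separators, the last part of the previous proof builds a connected efficient structure with two sources. Conversely, let $\Gamma$ be connected and efficient, with $k\ge2$. Some arc joins two departments, and it must enter a contested agent $h$. With $K$ as in Proposition~\ref{pr:dept}$(iii)$, the sets $K\setminus D_h$ and $N\setminus K$ are disjoint non-empty separators, and neither contains $h$.
\end{proof}

\subsection{Structures with circuits}

The criterion also applies when agents can supervise one another. In this subsection only, $\Gamma$ is an arbitrary digraph and $\FG$ is the set of its spanning forests with the fewest trees, the maximum out forests of Agaev and Chebotarev (2000). They may have any positive probabilities. Departments are the classes of agents who share a tree in every $F\in\FG$. For circuit-free digraphs these are the forests and departments defined above.

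\begin{proposition}\label{pr:circuits}
With these conventions, \eqref{eq:criterion} holds for every regular game and every digraph.
\end{proposition}

\begin{proof}
Let $R_1,\dots,R_k$ be the strong components that no arc enters. Every spanning forest has a root in each of them, and every node is reachable from one of them. So a forest in $\FG$ consists of a spanning arborescence of each $R_i$ and a circuit-free choice of superiors for the other nodes. Its partition depends only on the latter choice. We may therefore replace the arcs inside each $R_i$ by one fixed spanning arborescence. Then every node is reachable from a source, and $\FG$ consists of the spanning forests whose roots are the sources.

Say that $h$ \emph{dominates} $j$ if every path from a source to $j$ contains $h$. This is a partial order in which the dominators of each node form a chain (see Lengauer and Tarjan, 1979, after adding a common predecessor of the sources). Call $h$ a \emph{head} if no other node dominates it, and let $D_h$ be the set of nodes it dominates. The sets $D_h$ of the heads partition $N$, and each lies within one tree of every forest.

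Let $h$ be a head that is not a source. In $\Gamma-h$ no single node meets all the paths from the sources to $\widehat P(h)$, for such a node would dominate $h$. By Menger's theorem, $\Gamma-h$ contains two disjoint paths from sources to nodes $i,i'\in\widehat P(h)$. The nodes reachable from the sources in $\Gamma-h$ are those of $N\setminus D_h$. Hence the two paths extend to a forest on $N\setminus D_h$ rooted at the sources. Also, a path from a source to $j\in D_h$ stays in $D_h$ after visiting $h$, since otherwise $j$ could be reached avoiding $h$. So $D_h$ is spanned by an arborescence rooted at $h$. Attaching it through $(i,h)$ or through $(i',h)$ gives two forests as in Proposition~\ref{pr:dept}$(iii)$.

One of these two forests separates $D_h$ from any given node outside it, and two sources are always separated. Thus the sets $D_h$ are the departments. The proofs of $0\le L\le\Delta$ and of $(i)\Rightarrow(ii)$ in Theorem~\ref{th:main} now apply unchanged, with $H$ the set of heads that are not sources.
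\end{proof}

\section{Measuring the loss of productivity}

We return to circuit-free structures and make Theorem~\ref{th:main} quantitative. For this we need to know how strongly each agent of $H$ is contested.

\begin{definition}
The \emph{separation probability} of two agents is $d(i,j)=\Prob\{\rho_F(i)\ne\rho_F(j)\}$. The \emph{contest intensity} of $h\in H$ is
\[
s_h=\sum_{i,i'\in\widehat P(h)}p_h(i)\,p_h(i')\,d(i,i').
\]
\end{definition}

By Proposition~\ref{pr:dept}$(ii)$, $s_h>0$. The function $d$ is symmetric, $d(i,i)=0$, and $d(i,j)=1$ for distinct sources. Conditioning on the choice of $j$ and using \eqref{eq:indep}, we get
\begin{equation}\label{eq:rec}
d(i,j)=\sum_{u\in\widehat P(j)}p_j(u)\,d(i,u)\qquad\text{for }i<j,\ j>k.
\end{equation}
In particular,
\begin{equation}\label{eq:sh}
s_h=\sum_{i\in\widehat P(h)}p_h(i)\,d(i,h).
\end{equation}
All these numbers are thus obtained with $O(n(n+|A|))$ arithmetic operations.

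The next proposition is the basis of this section and of Section~6. Its first part bounds the cost of deleting arcs from a forest by the gaps of the detached teams. Its second part bounds those gaps, on average, by the loss. For $J\subseteq H$, let $F-J$ be obtained from $F$ by deleting the arcs entering $J$, and let $\ell(F-J)$ be the loss of the partition into its components.

\begin{proposition}\label{pr:key}
Let $(N,v,\Gamma)$ be an organisational situation with $\gamma(v)\le\gamma<\infty$.
\begin{enumerate}[$(i)$]
\item For all $F\in\FG$ and $J\subseteq H$, $\quad\ell(F-J)\le\ell(F)+\gamma\sum_{h\in J}g(T_h(F))$.
\item For all $h\in H$, $\quad s_h\,\E\,g(T_h(F))\le(1+\gamma)L$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ Delete the arcs in increasing order of $h$. The arcs of $F$ inside $T=T_h(F)$ enter agents larger than $h$, so they are all present when $h$ is treated. This deletion therefore splits a component $Q$ into $T$ and $Q\setminus T$. The loss grows by $\sigma(T,Q\setminus T)\le\gamma g(T)$.

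$(ii)$ Draw $F$ from $\mu$ and, independently, draw $I$ from $p_h$. Let $F'$ be obtained from $F$ by making $I$ the superior of $h$. Then $F'$ also has law $\mu$, and $T:=T_h(F)=T_h(F')$. Consider the event
\[
\mathcal E=\{\rho_F(\pi_F(h))\ne\rho_F(I)\}.
\]
By \eqref{eq:indep}, it has probability $s_h$ and depends only on $I$ and on the choices of the agents $j\le h$. Hence it is independent of $T$.

Suppose that $\mathcal E$ occurs, and let $K$ be the tree of $h$ in $F$. In $F'$ the team $T$ has moved to another tree, so $K\setminus T$ is a tree of $F'$. By \eqref{eq:refine}, \eqref{eq:three} and \eqref{eq:ratio},
\begin{align*}
g(T)&\le\ell(\{N\setminus K,\ K\setminus T,\ T\})=g(K)+\sigma(K\setminus T,T)\\
&\le g(K)+\gamma\,g(K\setminus T)\le\ell(F)+\gamma\,\ell(F').
\end{align*}
Since losses are non-negative, $\mathbf 1_{\mathcal E}\,g(T)\le\ell(F)+\gamma\ell(F')$ holds for every outcome. Taking expectations proves $(ii)$.
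\end{proof}

\begin{theorem}\label{th:bounds}
Let $(N,v,\Gamma)$ be an organisational situation with $\gamma(v)\le\gamma<\infty$. Then
\[
\frac{\Delta}{\kappa}\ \le\ v(N)-\Prod(N,v,\Gamma)\ \le\ \Delta,
\qquad\text{where}\quad\kappa=1+\gamma(1+\gamma)\sum_{h\in H}\frac1{s_h}.
\]
For convex and exact games one may take $\kappa=1+2\sum_{h\in H}1/s_h$, which does not depend on the game.
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{th:main}. By Proposition~\ref{pr:dept}$(i)$, $\Delta=\ell(F-H)$ for every $F$. Taking expectations in Proposition~\ref{pr:key}$(i)$ and then using part $(ii)$, we obtain
\[
\Delta\le L+\gamma\sum_{h\in H}\E\,g(T_h(F))\le\kappa L.\qedhere
\]
\end{proof}

\begin{example}
Three convex games show how tight the bounds are.
\begin{enumerate}
\item For $u_N$ and any structure with $k\ge2$, we have $L=\Delta=1$.
\item Let $n=\delta+1\ge3$. Take the arcs $(1,j)$ for $3\le j\le\delta$, and $(j,n)$ for $1\le j\le\delta$. Then $H=\{n\}$ and $s_n=2(\delta-1)/\delta^2$. For $u_{\{1,n\}}$ we have $\Delta=1$, $L=1/\delta$ and $\kappa=1+\delta^2/(\delta-1)$. Thus $\kappa L/\Delta\to1$ as $\delta\to\infty$, and the factor $2$ in $\kappa$ cannot be lowered.
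\item Take two sources and $m\ge1$ further agents, each having just the two sources as immediate predecessors. For the attachment game, given by $v(S)=|S|-1$ for $S\ne\emptyset$, we have $L=1$, $\Delta=m+1$ and $\kappa=4m+1$. So $\kappa$ must grow linearly with $m$, even when all intensities equal $1/2$.
\end{enumerate}
\end{example}

\section{The effect of dropping regularity}

For a regular game, efficiency is decided by $k+m+1\le n+1$ worths. Theorem~\ref{th:main} shows that this particular test fails for every other game on some structure, but a different simple test might still exist. We now rule this out for totally balanced games.

We shall use the following structure $\Gamma_G$, associated with an undirected graph $G=(V,E)$. Its agents are two sources $a,b$, the vertices of $G$ and the edges of $G$. Each vertex has $a$ and $b$ as immediate predecessors, and each edge has its endpoints.

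\begin{theorem}\label{th:limits}
\leavevmode
\begin{enumerate}[$(i)$]
\item Let $\Gamma$ be an organisational structure with $k\ge2$, and let $\mathcal K=\bigcup_{F\in\FG}N/F$. Consider a deterministic procedure that learns the game by asking for worths and decides efficiency for all totally balanced games. On some such game it asks for the worth of every coalition in $\mathcal K\cup\{N\}$. These worths suffice for all superadditive games.
\item Deciding efficiency is coNP-complete for the totally balanced games $v(S)=\min\{x(S),y(S)\}$, where $x,y$ are non-negative integer vectors. This holds even if $x,y$ are written in unary and $\Gamma$ has two sources and in-degrees at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Sufficiency follows from the definition of productivity. Let $v_0(S)=|S|$ if $S$ contains a source, and $v_0(S)=0$ otherwise. For $K\in\mathcal K$, let $v_K$ be obtained from $v_0$ by lowering the worth of $K$ by one. Let $v_N$ be obtained by raising the worth of $N$ by one. Note that $N\notin\mathcal K$. The structure is efficient for $v_0$ and for none of the modified games.

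All these games are totally balanced. Indeed, consider the restriction to a coalition $Q$. If $Q$ contains no source, the zero vector is in the core. If $Q$ contains a source and its worth was not modified, the all-ones vector is in the core. For $v_N$ and $Q=N$, add one to any coordinate of the all-ones vector. For $v_K$ and $Q=K$, give $|K|-1$ to the unique source in $K$ and zero to the others.

Run the procedure on $v_0$. If it omits some $Q\in\mathcal K\cup\{N\}$, it receives the same answers on $v_Q$, and so it errs on one of the two games.

$(ii)$ These games are totally balanced, a case of a result of Kalai and Zemel (1982): whichever of $x,y$ attains the minimum at $Q$ gives a core vector of the restriction to $Q$. A forest with positive loss certifies inefficiency, so the problem is in coNP.

It is NP-complete to decide whether a graph $G=(V,E)$ has a vertex cover of size at most $q$ (Karp, 1972), and we may assume $0\le q<|E|$. On $\Gamma_G$ put
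\[
x_a=|E|-q-1,\qquad x_b=|E|+1,\qquad x_u=1\ \ (u\in V),\qquad y_e=1\ \ (e\in E),
\]
with all other coordinates zero. Every coalition $S$ containing $b$ has $v(S)=y(S)$. Given a forest $F$, let $K$ be the tree of $a$, and put $X=V\cap K$ and $Z=E\setminus K$. Then
\[
\ell(F)=y(K)-\min\{x(K),y(K)\}=\max\{0,\ q+1-|X|-|Z|\}.
\]
If $\ell(F)>0$, then $|X|+|Z|\le q$. Every edge outside $Z$ has an endpoint in $X$, so adding to $X$ one endpoint of each edge of $Z$ gives a cover of size at most $q$. Conversely, let $X$ be such a cover. Let its vertices choose $a$, let the other vertices choose $b$, and let each edge choose an endpoint in $X$. Then $Z=\emptyset$ and $\ell(F)>0$. Hence the situation is inefficient exactly when the cover exists.
\end{proof}

For two sources with $m$ common subordinates, part $(i)$ requires $2^{m+1}+1$ worths for totally balanced games, while $m+3$ suffice for exact games.

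\section{Computation of the loss of productivity}

Although efficiency is easy to recognise for convex games, the exact productivity is hard to find.

\begin{proposition}\label{pr:hard}
In the uniform case, computing $\Prod(N,v,\Gamma)$ is \#P-hard, even for unanimity games on structures with two sources and in-degrees at most two.
\end{proposition}

\begin{proof}
We use the following case of the theorem of Bulatov and Grohe (2005). Let $B$ be a fixed symmetric matrix of non-negative integers, of rank at least two, whose graph of non-zero entries is connected and not bipartite. Then it is \#P-hard to compute, given a multigraph $G=(V,E)$, the sum $Z_B(G)=\sum_z\prod_{\{u,u'\}\in E}B_{z_u z_{u'}}$ over all assignments $z$ of row indices to the vertices. This applies to $B_{ij}=i+j$, $i,j\in\{0,1\}$, whose determinant is $-1$ and whose graph has a loop.

On $\Gamma_G$ take $v=u_{E\cup\{a\}}$. The productivity is the probability that every edge lies in the tree of $a$. Put $z_u=1$ if the vertex $u$ chooses $a$, and $z_u=0$ otherwise. Given $z$, the edges $\{u,u'\}$ join that tree independently, with probabilities $(z_u+z_{u'})/2$. This is also true of loops. Hence $\Prod(N,v,\Gamma_G)=2^{-|V|-|E|}Z_B(G)$.
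\end{proof}

Flores et al.\ (2025) propose averaging over forests drawn from $\mu$. This controls the absolute error, but it can miss the loss altogether.

\begin{example}
Let $1$ and $2$ be sources, let $\widehat P(j)=\{1,j-1\}$ for $3\le j\le n$, and let $v=u_{\{1,n\}}$. A forest has positive loss only if every $j\ge3$ chooses $j-1$, so $L=2^{2-n}$. A sample of $t$ forests reports zero loss with probability at least $1-t\,2^{2-n}$.
\end{example}

We therefore sample forests in which two prescribed agents are separated. Algorithm~\ref{alg:cond} does this by following their two reporting chains upwards.

\begin{algorithm}[ht]
\caption{Random forest separating two agents}\label{alg:cond}
\begin{algorithmic}[1]
\REQUIRE Agents $i,j$ with $d(i,j)>0$.
\WHILE{$\max\{i,j\}>k$}
\STATE Exchange $i$ and $j$ if necessary, so that $i<j$.
\STATE Draw $u\in\widehat P(j)$ with probability $p_j(u)\,d(i,u)/d(i,j)$.
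\STATE Make $u$ the superior of $j$, and set $j\leftarrow u$.
\ENDWHILE
\STATE Let every non-source $j$ still without a superior draw one from $p_j$, independently.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:cond}
The output of Algorithm~\ref{alg:cond} has law $\mu$ conditioned on $\rho_F(i)\ne\rho_F(j)$.
\end{proposition}

\begin{proof}
By \eqref{eq:rec}, the probabilities in line 3 add up to one. The two current agents always have positive separation probability, so they are distinct. Every agent already treated is larger than both. Hence the loop builds two disjoint paths from sources to the initial agents $i,j$, and every such pair of paths arises from exactly one run of the loop.

The probability of that run is a telescoping product. As the final two sources have separation probability one, it equals $d(i,j)^{-1}\prod p_w(u)$, where the product is over the arcs $(u,w)$ of the two paths. A forest $F$ that separates $i$ and $j$ contains exactly one such pair of paths. After the last line, its probability is therefore $\mu(F)/d(i,j)$. No other forest can be produced.
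\end{proof}

Algorithm~\ref{alg:loss} draws one reference forest $F_0$, and uses it to decide which pairs to separate and how often.

\begin{algorithm}[ht]
\caption{Estimation of the loss}\label{alg:loss}
\begin{algorithmic}[1]
\REQUIRE A situation $(N,v,\Gamma)$, a finite $\gamma\ge\gamma(v)$, a sample size $t$.
\STATE Compute $H$, and compute $d$ by \eqref{eq:rec}.
\STATE Draw $F_0$ from $\mu$ and set $w_0\leftarrow\ell(F_0)$.
\STATE For $h\in H$ set $i_h\leftarrow\pi_{F_0}(h)$, \ $c_h\leftarrow\gamma\,g(T_h(F_0))$, \ $w_h\leftarrow c_h\,d(i_h,h)$.
\STATE Set $W\leftarrow w_0+\sum_{h\in H}w_h$. If $W=0$, return $\widehat L=0$.
\FOR{$r=1$ to $t$}
\STATE Draw $z\in\{0\}\cup H$ with probability $w_z/W$.
\STATE If $z=0$, draw $F$ from $\mu$. Otherwise draw $F$ by Algorithm~\ref{alg:cond} for the agents $i_z,z$.
\STATE Set $\Phi(F)\leftarrow w_0+\sum_{h\in H}c_h\,\mathbf 1\{\rho_F(i_h)\ne\rho_F(h)\}$.
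\STATE Set $Y_r\leftarrow W\,\ell(F)/\Phi(F)$.
\ENDFOR
\RETURN $\widehat L=(Y_1+\dots+Y_t)/t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $(N,v,\Gamma)$ be an organisational situation with $\gamma(v)\le\gamma<\infty$, and let $M=1+\gamma(1+\gamma)m$. The output of Algorithm~\ref{alg:loss} satisfies
\[
\E\,\widehat L=L,\qquad\E\,(\widehat L-L)^2\le\frac Mt\,L^2.
\]
In particular, for $\varepsilon>0$ and $t=\lceil4M/\varepsilon^2\rceil$, we have $|\widehat L-L|\le\varepsilon L$ with probability at least $3/4$. The algorithm evaluates $v$ at most $1+2m+k(t+1)$ times, and uses $O((n+t)(n+|A|))$ arithmetic operations and random draws. For convex and exact games one may take $\gamma=1$, so that $M=2m+1$.
\end{theorem}

\begin{proof}
First fix $F_0$, and regard line 8 as defining $\Phi$ on all of $\FG$. We claim that
\begin{equation}\label{eq:envelope}
0\le\ell(F)\le\Phi(F)\qquad\text{for every }F\in\FG.
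\end{equation}
Given $F$, let $J=\{h\in H:\rho_F(i_h)\ne\rho_F(h)\}$. Every arc of $F_0-J$ has both ends in one tree of $F$. For an arc entering $H\setminus J$ this is the definition of $J$, and any other arc lies inside a department. Thus the components of $F_0-J$ refine $N/F$. By \eqref{eq:refine} and Proposition~\ref{pr:key}$(i)$,
\[
\ell(F)\le\ell(F_0-J)\le w_0+\sum_{h\in J}c_h=\Phi(F),
\]
which proves \eqref{eq:envelope}.

By the definition of $d$, we have $\sum_F\mu(F)\Phi(F)=W$. Hence $L\le W$, and the output is exact if $W=0$. Let $W>0$. By Proposition~\ref{pr:cond}, lines 6 and 7 produce $F$ with probability
\[
\frac{w_0}{W}\,\mu(F)+\sum_{h\in H:\,w_h>0}\frac{w_h}{W}\cdot
\frac{\mu(F)\,\mathbf 1\{\rho_F(i_h)\ne\rho_F(h)\}}{d(i_h,h)}
=\frac{\mu(F)\,\Phi(F)}{W}.
\]
So $\Phi(F)>0$ for every sampled forest. By \eqref{eq:envelope}, forests with $\Phi(F)=0$ have no loss, and $0\le Y_r\le W$. Therefore
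\[
\E[Y_r\mid F_0]=\sum_F\mu(F)\ell(F)=L,\qquad\E[Y_r^2\mid F_0]\le WL.
\]
Given $F_0$, the variables $Y_r$ are independent. Whether or not $W=0$, it follows that
\begin{equation}\label{eq:condvar}
\E[\widehat L\mid F_0]=L,\qquad\E[(\widehat L-L)^2\mid F_0]\le WL/t.
\end{equation}

Now we average over $F_0$. By \eqref{eq:indep}, $i_h$ is independent of $T_h(F_0)$, and by \eqref{eq:sh}, $\E\,d(i_h,h)=s_h$. Proposition~\ref{pr:key}$(ii)$ then gives
\[
\E\,W=L+\gamma\sum_{h\in H}s_h\,\E\,g(T_h(F_0))\le ML.
\]
Together with \eqref{eq:condvar}, this proves both moment statements. If $L=0$, they imply $\widehat L=0$ with probability one. If $L>0$, Chebyshev's inequality bounds the probability of $|\widehat L-L|>\varepsilon L$ by $M/(t\varepsilon^2)\le1/4$.

Finally, we need $v(N)$ once, two further worths for each $c_h$, and $k$ worths for each of the $t+1$ forests. Lines 1--4 take $O(n(n+|A|))$ operations, and each pass through the loop takes $O(n+|A|)$.
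\end{proof}

\begin{remark}
The median of $O(\log(1/\eta))$ independent runs has failure probability at most $\eta$. For rational data, all the numbers $d(i,j)$ have as a common denominator the product of the denominators of the $p_j(i)$. So all numbers in the algorithm have polynomial length, and each random draw takes expected polynomial time with fair coins. When worths can be evaluated in polynomial time, we thus have a fully polynomial randomised approximation scheme for $L$ on any class of games with a known polynomial bound on the synergy ratio. The relative guarantee concerns the loss, and not the productivity or the individual AF values.
\end{remark}

\section{Conclusions}

For regular games, maximum productivity does not require a single head. It requires that the departments, working separately, already produce $v(N)$. Regular games are precisely the superadditive games for which this criterion is valid on all structures. When the synergy ratio is finite, the shortfall of the departments also bounds the loss from both sides, and the loss can be estimated within a relative error from a sample whose size does not depend on how rarely the damaging forests occur.

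There are two limits to these results. For totally balanced games, even deciding whether the loss is zero is coNP-hard. For convex games, its exact value is \#P-hard to compute. We have extended the criterion to digraphs with circuits, but our bounds and our algorithm use the independence property \eqref{eq:indep}, and we leave their extension to such digraphs open.

\end{document}
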